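# Limits of One-step Spectral Estimation for Euclidean Distance Matrices of Rotation-Invariant Point Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how far the one-step spectral estimator of Li and Sun for Euclidean Distance Matrix Completion (EDMC) can be improved by changing the matrix whose spectrum is truncated. We take $n$ independent points from a rotation-invariant sub-Gaussian law in fixed dimension $d$, Bernoulli samples with $\log n\le k=np\le n^{o(1)}$, and Gaussian noise of level $\sigma=o(1)$. We allow any matrix computed from bounded-radius neighborhoods in the sample graph, provided its spectrum does not accumulate at the retained eigenvalues. The relative spectral error of every such estimator is at least of order $1/k+\sigma^{1/4}/\sqrt k$ for $d=2$. It is asymptotically at least $\sqrt{2/(k\,|\log(\sigma+1/k)|)}$ for $d=3$, and at least $\sqrt{(d-3)/k}$ for $d\ge4$. When the model is known and $\sigma\le k^{-2/3}$, we construct estimators in this class that attain the planar bound within a factor $k^{\epsilon}$ and the three-dimensional bound within a factor $1+\epsilon$, for any fixed $\epsilon>0$.**

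## I. Introduction

We consider the recovery of a point set from a random subset of its pairwise distances. Li and Sun [1] showed that a single truncated eigendecomposition, called OS-MDS, approximates the Gram matrix of an incoherent point set with relative error $O(1/\sqrt{np})$. This bound does not vanish with the noise, although convex and iterative methods can recover the points exactly [5], [6].

One might hope to close the gap by reweighting the distances, correcting the diagonal, or combining distances along short paths before taking the eigendecomposition. We bound what such changes can achieve. The answer differs between the plane, three-dimensional space, and higher dimensions.

### A. Mathematical Setup

Fix $d\ge2$. The points $y_i=R_ix_i$, $1\le i\le n$, are i.i.d. The direction $x_i$ is uniform on the unit sphere of $\mathbb R^d$. The radius $R_i>0$ is independent of $x_i$ and has a fixed sub-Gaussian law with $\mathbb ER_i^2=1$. This includes points on a sphere and, after scaling, the Gaussian point sets tested in [1].

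Let $Y$ have rows $y_i^T$, let $J=I-\mathbf 1\mathbf 1^T/n$, and let $G^\star=JYY^TJ$. Each pair belongs to the sample graph $\Omega$ independently with probability $p$. On its edges we observe
$$\hat D_{ij}=|y_i-y_j|^2+E_{ij},$$
where the $E_{ij}\sim\mathcal N(0,\sigma^2)$, $i<j$, are independent. Throughout,
$$\log n\le k:=np\le n^{o(1)},\qquad 0\le\sigma=o(1).\tag{1}$$

As in [1], the loss is $\mathrm{SE}=\|\hat G-G^\star\|/\|G^\star\|$. OS-MDS is $\mathcal T_d[-\frac1{2p}J(\mathcal P_\Omega\hat D)J]$, where $\mathcal P_\Omega$ sets unobserved entries to zero and $\mathcal T_d$ is the rank-$d$ truncation. For bounded radii and $k\gtrsim\log^2n$, [1, Thm. I.1] gives
$$\mathrm{SE}\lesssim 1/\sqrt k+\sigma/\sqrt k.\tag{2}$$

*Notations:* $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ are the spectral, Frobenius and Euclidean norms. "W.h.p." means with probability tending to one. Constants may depend on $d$, the radial law and the fixed parameters of an estimator. The ball $B_r(i)$ is the labelled subgraph of $\Omega$ induced by the vertices within $r$ hops of $i$. We put $\rho_{ij}=\langle x_i,x_j\rangle$, $s_{ij}=(1-\rho_{ij}^2)^{1/2}$ and $\nu=(d-1)/2$.

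*Organization:* Section I-B states the results and Section I-C discusses earlier work. Section II gives examples, Section III contains the proofs, and Section IV concludes.

### B. Main Result

Call a matrix *$r$-local* if its $i$-th row is supported on $B_r(i)$ and is a function of that ball and the measurements in it. The function is arbitrary. It may depend on $n$, $p$, $\sigma$, the radial law and an independent random seed.

**Definition I.1 (One-step estimator).** *Fix integers $r,m\ge1$. A one-step estimator proceeds as follows.*

1. *It forms a symmetric $r$-local matrix $A$, scaled so that $\|A\|\le1$ w.h.p., and sets $M=A$ or $M=JAJ$.*
2. *It retains the top $m_+$ and bottom $m_-$ eigenvectors of $M$, where $m_++m_-\le m$.*
3. *It returns $\hat G=J\Theta$, where $\|\Theta\|\le n^{1+o(1)}$ w.h.p. and the columns of $\Theta$ lie in the span of the retained eigenvectors. The coefficients may depend on all the data.*

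*The estimator is* resolved *if, for some deterministic $\Delta\gg(\log k/\log n)^2$, w.h.p. only $o(n)$ eigenvalues of $M$ lie within $\Delta$ of a retained eigenvalue.*

A constant spectral gap is more than enough for the last condition. Some condition is necessary, since every vector is an eigenvector of $A=0$.

Put $\eta=\sigma+k^{-1/\nu}$ and define $\Psi>0$ by
$$\Psi^2=\begin{cases}\sqrt\eta/k,&d=2,\\ 2/(k\log(1/\eta)),&d=3,\\ (d-3)/k,&d\ge4.\end{cases}$$
In the plane, $\Psi\asymp1/k+\sigma^{1/4}/\sqrt k$.

**Theorem I.1 (Lower bound).** *In the setup of Section I-A, every resolved one-step estimator satisfies*
$$\mathrm{SE}\ge(c_d-o(1))\Psi\quad\text{w.h.p.},$$
*where $c_d=1$ for $d\ge3$, and $c_2>0$ depends only on the radial law.*

**Theorem I.2 (Attainment).** *In the same setup, let $d\in\{2,3\}$ and $\sigma\le k^{-2/3}$, and suppose that $p$, $\sigma$ and the radial law are known. For every fixed $\epsilon>0$ there is a resolved one-step estimator with, w.h.p.,*
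$$\mathrm{SE}\le k^{\epsilon}\Psi\quad(d=2),\qquad \mathrm{SE}\le(1+\epsilon)\Psi\quad(d=3).$$

The estimator is not given the individual radii. Its locality $r$ depends on $\epsilon$, and we make no claim about its practical cost. Unlike (2), Theorem I.2 does not cover arbitrary fixed configurations.

### C. Related Works

The guarantees for SVD-MDS [2], [3] and for one-step truncation [1], [4] decay no faster than $k^{-1/2}$, even without noise. The minimax results in [3], [7] concern the error caused by noise. No bound over all estimators can explain a noiseless error floor in a regime where exact recovery is possible [5], [6]. Cai, Lu and You [8] prove a lower bound for the ordinary spectral initializer in matrix completion, which is one specific estimator. We know of no earlier EDMC lower bound that covers arbitrary local preprocessing.

Optimizing over a class of spectral methods has a precedent in phase retrieval [9], [10]. Our notion of locality is the usual one for sparse random graphs; see, e.g., [11]. Singer [12] recovers points exactly by a spectral method when neighborhoods are rigid. Under (1), almost all neighborhoods are trees.

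Two ingredients of the lower bound come from work on sparse graphs. The coefficients in (4) form a row of the weighted Bethe Hessian [13], which on a tree is the inverse covariance of a Markov field. Test vectors for the Bethe Hessian of a block model are constructed in [14], [15]. Evaluating matrix polynomials on a planted signal through local statistics appears in [16]. We use these ideas to test the eigenvectors of an arbitrary local matrix.

The upper bound is geometric. Two points that are nearly collinear with the center satisfy an almost exact linear relation. Detecting such pairs requires accurate radii, which we estimate from the tree of measurements.

## II. Examples

The comparisons in this section are analytic. No simulations were run.

### A. OS-MDS and SVD-MDS

Take $A$ to be a small constant multiple of $-\mathcal P_\Omega\hat D/k$. Under the hypotheses of [1, Thm. I.1] with a small accuracy parameter, its proof shows that $\|\mathcal P_\Omega\hat D/p-D^\star\|$ is a small multiple of $n$. Here $D^\star$ is the true squared-distance matrix. The nonzero eigenvalues of $G^\star$ are $(1+o(1))n/d$, so OS-MDS is resolved, with $M=JAJ$ and $m=d$.

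If the radius is not constant, $D^\star$ has $d+2$ eigenvalues of magnitude $\asymp n$. SVD-MDS is then resolved too, with $M=A$ and $m=d+2$. Its second truncation only multiplies $\Theta$ on the right by a projection.

### B. Noiseless Case

For $\sigma=0$, under the respective hypotheses, the bounds compare as follows.

| Dimension | Guarantee (2) | Theorem I.1 | Theorem I.2 |
|---|---|---|---|
| $2$ | $O(k^{-1/2})$ | $c/k$ | $k^{-1+\epsilon}$ |
| $3$ | $O(k^{-1/2})$ | $(1-o(1))\sqrt{2/(k\log k)}$ | $(1+\epsilon)\sqrt{2/(k\log k)}$ |
| $d\ge4$ | $O(k^{-1/2})$ | $(1-o(1))\sqrt{(d-3)/k}$ | not covered |

By conditioning on the points, the lower bound also holds for each estimator on some fixed configurations. These have bounded coherence and condition number if the radii are bounded.

### C. Noisy Case

The first term of (2) cannot be improved for all noise levels while keeping the second. Indeed, suppose a resolved one-step estimator satisfied $\mathrm{SE}\le e_n+C\sigma/\sqrt k$ w.h.p., with $e_n=o(k^{-1/2})$. At $\sigma=e_n\sqrt k$ this bound is $o(\Psi)$ in every dimension $d\ge2$, contradicting Theorem I.1.

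## III. Proof

### A. Preliminaries

**Lemma III.1** ([17], Cor. 3.12 and Remark 3.13)**.** *Let $X$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. If $|X_{ij}|\le b$ and $\max_i\sum_j\mathbb EX_{ij}^2\le v^2$, then $\|X\|\lesssim v+b\sqrt{\log n}$ w.h.p.*

We condition throughout on $\max_iR_i\le\log n$. This keeps the points independent. It changes probabilities and radial moments by less than any power of $1/n$, and we absorb these errors.

Let $T\log k=o(\log n)$. By the standard breadth-first exploration, with probability $1-n^{-1+o(1)}$ the ball $B_T(i)$ is a tree with degrees at most $k^2$. With the same probability it can be coupled to the first $T$ generations of a Poisson$(k)$ Galton–Watson tree carrying independent points and noise.

On a tree, the edge cosines are independent copies of the first coordinate $\rho$ of a uniform unit vector. Given these cosines, the directions are generated from parent $i$ to child $j$ by
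$$x_j=\rho_{ij}x_i+s_{ij}v_j,\tag{3}$$
with $v_j$ drawn independently and uniformly from the unit sphere of $x_i^\perp$. With $s^2=1-\rho^2$, we have
$$\mathbb P(1+\rho\le u)\asymp\mathbb P(s^2\le u)\asymp u^\nu\qquad(0<u\le1).$$
For $d=3$, $\rho$ is uniform on $[-1,1]$.

**Lemma III.2.** *Let $T\log k=o(\log n)$. Let $f_i$ be a function of $B_T(i)$, including its points, noise and any independent edge marks, with $|f_i|\le n^{o(1)}$. Then $|\sum_i(f_i-\mathbb Ef_i)|\le n^{0.6}$ with probability at least $1-n^{-0.1}$.*

*Proof:* Resampling a point affects only terms within $T$ hops of it. Resampling a pair has no effect unless it is an edge before or after, which has probability at most $2p$. It then affects only terms within $T$ hops of an endpoint in the graph without that pair. Ball sizes have second moment $n^{o(1)}$. The Efron–Stein inequality bounds the variance by $(n+n^2p)n^{o(1)}=n^{1+o(1)}$. Apply Chebyshev's inequality. ∎

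In particular, both $Y^TY$ and $Y^TJY$ equal $(n/d)I+O(n^{0.6})$ w.h.p.

### B. Proof of Theorem I.1

We build a test matrix that correlates with $Y$, and show that the correlation survives a filter that annihilates the retained eigenvectors.

Condition on the estimator's seed; the concentration bounds below are uniform in it. Clip the entries of $A$ to $[-1,1]$, which changes nothing w.h.p. Choose an integer $L$ with $L^2\Delta\to\infty$ and $L\log k=o(\log n)$, and put $T=rmL$.

**The test matrix.** If $d\ge4$ or $\sigma\le k^{-1/\nu}$, let the *data* consist of the graph, measurements, radii and noise. Otherwise omit the noise. Let $\bar\rho_{ij}$ be the conditional mean of $\rho_{ij}$ given the data on that edge and its endpoints. In the first case $\bar\rho_{ij}=\rho_{ij}$.

A threshold $\kappa\ge k^{-3}$ will be chosen below. Let $\chi_i$ indicate that $B_T(i)$ is a tree with degrees at most $k^2$ and that $1-\bar\rho_{ij}^2\ge\kappa$ for all neighbors $j$ of $i$. Let $Z$ have rows $z_i=\chi_iR_ih_i$, where
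$$h_i=x_i+\sum_{j\sim i}\frac{\bar\rho_{ij}}{1-\bar\rho_{ij}^2}(\bar\rho_{ij}x_i-x_j).\tag{4}$$

Write $\mathbb E_i$ for expectation given the data in $B_T(i)$, and suppose $\chi_i=1$. The edge cosines remain conditionally independent. By (3), $K_{jl}:=\mathbb E_i\langle x_j,x_l\rangle$ is therefore the product of the $\bar\rho$'s along the path from $j$ to $l$.

It follows that $\mathbb E_i\langle\bar\rho_{ij}x_i-x_j,x_l\rangle$ equals $-(1-\bar\rho_{ij}^2)K_{jl}$ if $l$ is in the branch through $j$, and is zero otherwise. Substituting in (4) gives
$$\mathbb E_i\langle h_i,x_l\rangle=1_{\{l=i\}},\qquad \mathbb E_i|h_i|^2=1+\sum_{j\sim i}\frac{\bar\rho_{ij}^2}{1-\bar\rho_{ij}^2}.\tag{5}$$

Set $\Gamma=\operatorname{diag}(\chi_iR_i^2)$, $\alpha=\mathbb E\Gamma_{ii}$ and $\beta=\mathbb E|z_i|^2$. Our choice of $\kappa$ will ensure $\beta\ge\alpha\ge1/2$.

For $\ell\le mL$, row $i$ of $A^\ell$ is supported on $B_T(i)$ and determined by its data. Its absolute sum is $n^{o(1)}$ when $\chi_i=1$. Lemma III.2 and a union bound give, w.h.p. for all these $\ell$,
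$$\langle Z,A^\ell Y\rangle=\langle\Gamma,A^\ell\rangle+O(n^{0.6}),\qquad |Z^TA^\ell\mathbf 1|=O(n^{0.6}).\tag{6}$$
The mean in the first relation comes from (5). The mean in the second is zero, because negating all points preserves the data and negates $Z$. Likewise,
$$\operatorname{tr}\Gamma=(\alpha+o(1))n,\qquad\|\Gamma\|_F^2=O(n),\qquad\|Z\|_F^2=(1+o(1))\beta n.$$

**The filter.** The function
$$\Phi(u)=\frac{1-\cos(L\arccos(1-u))}{L^2u}$$
is a polynomial of degree $L-1$. It satisfies $\Phi(0)=1$ and $0\le\Phi(u)\le\min\{1,2/(L^2u)\}$ on $(0,2]$. Define
$$q(x)=\prod_{\lambda\text{ retained at top}}\bigl(1-\Phi(\lambda-x)\bigr)\prod_{\lambda\text{ retained at bottom}}\bigl(1-\Phi(x-\lambda)\bigr)$$
and $Q=q(M)$.

The polynomial $q$ vanishes at the retained eigenvalues and lies in $[0,1]$ at the others. At all but $o(n)$ eigenvalues it is at least $1-2m/(L^2\Delta)$. Hence
$$Q\Theta=0,\qquad\|Q\|\le1,\qquad\|I-Q\|_F=o(\sqrt n).\tag{7}$$
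The coefficients of $q$ depend on the data, but their absolute sum is at most $C^L=n^{o(1)}$. We may therefore sum (6) against them.

If $M=JAJ$, use the identity
$$MA^\ell Z-A^{\ell+1}Z=JA(J-I)A^\ell Z+(J-I)A^{\ell+1}Z.$$
By (6) and induction, $\|(M^\ell-A^\ell)Z\|_F\le n^{0.1+o(1)}$ for $\ell\le mL$. Also, $M^\ell-A^\ell$ has rank at most $2\ell$ and norm at most $2$, so $\|Q-q(A)\|_F\le n^{o(1)}$. For either choice of $M$ we obtain
$$\langle Z,QY\rangle=\langle\Gamma,Q\rangle+o(n)=(\alpha+o(1))n,\qquad |Z^TQ\mathbf 1|\le n^{0.7}.\tag{8}$$

Since $Q\Theta=0$,
$$Z^TQ(G^\star-\hat G)=(Z^TQJY)(JY)^T+\tfrac1n(Z^TQ\mathbf 1)\mathbf 1^T\Theta.$$
The last term has Frobenius norm $o(n^{3/2})$. By (8), the $d\times d$ matrix $Z^TQJY$ has trace $(\alpha+o(1))n$. The first term thus has Frobenius norm at least $(\alpha-o(1))n^{3/2}/d$. The left side has Frobenius norm at most $\|Z\|_F\|\hat G-G^\star\|$. Consequently,
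$$\mathrm{SE}\ge(\alpha-o(1))/\sqrt\beta.\tag{9}$$

**Bound on $\beta$ when the noise is in the data.** By (5), $\beta\le1+k\,\mathbb E[\rho^2/s^2;\ s^2\ge\kappa]$. Moreover $\mathbb P(\chi_i=0)\le Ck\kappa^\nu+o(1)$.

- For $d=2$, take $\kappa=c/k^2$ with $c$ small. Then $\alpha\ge1/2$ and $\beta\lesssim k^2$.
- For $d=3$, take $\kappa=1/(k\log k)$. Then $\alpha\to1$ and $\beta\le(\frac12+o(1))k\log k$.
- For $d\ge4$, take the same $\kappa$. Since $\rho^2/s^2$ is a ratio of independent $\chi^2_1$ and $\chi^2_{d-1}$ variables, $\alpha\to1$ and $\beta\le1+k/(d-3)$.

**Bound on $\beta$ otherwise.** Now $d\in\{2,3\}$ and $\sigma>k^{-1/\nu}$. Condition on the radii of an edge, and put $u=1-\rho$ and $\tau=\min\{1,\sigma/(2R_iR_j)\}$. By symmetry,
$$\mathbb E\frac1{1-\bar\rho^2}=\mathbb E\frac1{1-\bar\rho}=\mathbb E\frac1{\mathbb E[u\mid\hat D_{ij}]}.$$
By Jensen's inequality, further information can only increase this quantity. We may thus assume that we observe both $u+\tau g$, with $g$ standard normal, and whether $u\le\tau$.

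The event $u>\tau$ contributes at most $\mathbb E[1/u;\ u>\tau]$. On the event $u\le\tau$, the log-likelihood varies by at most $1+|g|$ over $[0,\tau]$. The posterior mean of $u$ is then at least $c\tau e^{-|g|}$, so this event contributes $O(\tau^{\nu-1})$. The total is $O(\tau^{-1/2})$ for $d=2$, and at most $\frac12\log(1/\tau)+O(1)$ for $d=3$.

Averaging over the radii gives
$$\beta\lesssim k/\sqrt\sigma\quad(d=2),\qquad\beta\le\tfrac k2\bigl(\log(1/\sigma)+O(1)\bigr)\quad(d=3).$$
With $\kappa=k^{-3}$, Markov's inequality and a union bound over the neighbors give $\alpha\to1$. In every case (9) proves the theorem. ∎

### C. Proof of Theorem I.2

Let $\epsilon<1/20$. We prove the result with factors $k^{2\epsilon}$ and $1+O(\epsilon)$, which suffices. Put
$$\delta=k^\epsilon\eta,\qquad\theta=\delta\log^2k.$$
Let $t=\lceil4/\epsilon\rceil$ if $d=2$, and $t=1$ if $d=3$.

Color the edges independently. We use $\lceil22/\epsilon\rceil+1$ *radius colors* and further colors $0,1,\dots,t$. Each has a fixed positive probability, and for $d=3$ color $1$ has probability $1-\epsilon$.

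Choose $0<a<b$ with $\mathbb P(2a\le R_i\le b/2)\ge1-\epsilon$. A vertex is an *anchor* if its current radius estimate lies in $[a,b]$. All radius estimates are clipped to $[0,\log k]$.

We carry out local calculations on the Poisson tree, where children of different colors form independent Poisson families. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(k^{-C})$ for every $C$. The coupling error is of this size.

If a local event holds w.o.p. at a vertex, it holds w.o.p. throughout any fixed-radius ball. Indeed, by exchangeability the expected number of failures in $B_r(i)$ is $\mathbb E[1_{\{i\text{ fails}\}}|B_r(i)|]$, and Cauchy–Schwarz applies. The errors below have fourth moments $k^{O(1)}$, so exceptional events contribute negligibly to their second moments.

**Lemma III.3 (Radii).** *There are local estimates $\hat R_i$, using only the radius colors, with $|\hat R_i-R_i|\le\delta$ w.o.p.*

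*Proof:* Write $k'$ for the mean degree in the color being used. For the first color, $k'^{-1}\sum_j\hat D_{ij}-1$ has conditional mean $R_i^2$. By truncation and Bernstein's inequality its error is at most $k^{-2/5}$ w.o.p. The square root of its positive part has error at most $k^{-1/5}$.

Suppose the current estimates have error at most $\gamma\in[\delta,k^{-1/5}]$ w.o.p. We use one fresh color to reduce this to $\gamma k^{-\epsilon/11}$. Put $\gamma'=\gamma\log^2k$ and $u=\hat R_i$. Summing over anchor neighbors in the fresh color, compute
$$U_i=\frac1{k'}\sum_j\exp\frac{\hat D_{ij}-(u+\hat R_j)^2}{\gamma'}.$$

The pairs $(R_j,\hat R_j)$ come from disjoint subtrees. They are independent copies of a pair $(R,\hat R)$ and, by rotation invariance, are independent of the $\rho_{ij}$. Let
$$\mathcal G=\{\hat R\in[a,b],\ |\hat R-R|\le\gamma,\ |E|\le\gamma\}.$$
Define the known function
$$f_u(v)=\mathbb E\left[1_{\mathcal G}\exp\frac{v^2+R^2-2vR\rho+E-(u+\hat R)^2}{\gamma'}\right].$$

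For $v\ge0$ with $|v-u|\le\gamma$, the exponent on $\mathcal G$ is $-2vR(1+\rho)/\gamma'+o(1)$. The integrand is thus at most $2$. The event $1+\rho\le\gamma$ shows that $f_u(v)\gtrsim\gamma^\nu$.

W.o.p. every term of $U_i$ satisfies $\mathcal G$. Since $k\gamma^\nu\ge k^{\epsilon/2}$, Chernoff's inequality gives
$$|U_i/f_u(R_i)-1|\le k^{-\epsilon/5}\quad\text{w.o.p.}$$
Take as the new estimate a $v\ge0$ with $|v-u|\le\gamma$ that minimizes $|f_u(v)-U_i|$. Then $|\log f_u(v)-\log f_u(R_i)|\lesssim k^{-\epsilon/5}$.

The function $\phi(x)=\mathbb Ee^{x\rho}$ is even and strictly log-convex, with $\phi''(0)=1/d$. Hence $\phi'(x)/\phi(x)\gtrsim\min\{x,1\}$ for $x\ge0$. Now $f_u(v)$ is $e^{v^2/\gamma'}$ times a positive mixture of the functions $\phi(2vR/\gamma')$ with $R\ge a/2$. Therefore
$$(\log f_u)'(v)\gtrsim\gamma'^{-1}\min\{v/\gamma',1\}.$$
Integrating gives $|v-R_i|^2\lesssim\gamma'^2k^{-\epsilon/5}$, which yields the required improvement. As $\delta\ge k^{-2}$, at most $\lceil22/\epsilon\rceil$ rounds are needed. ∎

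From now on use the final estimates. Let $\hat g_{ij}$ be $(\hat R_i^2+\hat R_j^2-\hat D_{ij})/2$, clipped to $[-\hat R_i\hat R_j,\hat R_i\hat R_j]$. For the analysis we define it for unobserved pairs as well. Then
$$|\hat g_{ij}-\langle y_i,y_j\rangle|\lesssim\delta\log k\quad\text{w.o.p.}\tag{10}$$

**Lemma III.4 (Averaging).** *For $1\le h\le t$ there is a local matrix $W_h$, supported on the edges of color $h$ and computed from these edges and the radius estimates, with the following properties.*

*(a) Its absolute row and column sums are at most $\log^2k$, and its squared row norms are at most $k^{-\epsilon/4}$.*

*(b) The component of $(W_hY-Y)_i$ parallel to $x_i$ has second moment $O(\theta^2)$. The orthogonal component $\xi_i$ satisfies $\mathbb E|\xi_i|^2\lesssim\sqrt\theta/k$ if $d=2$, and $\mathbb E|\xi_i|^2\le(1+O(\epsilon))\Psi^2$ if $d=3$.*

*Proof:* If $\hat R_i<\theta$, set row $i$ to zero. Its error is parallel to $x_i$ and is $O(\theta)$ w.o.p. Otherwise put $\lambda_i=\theta/\hat R_i\in[\delta,1]$. For anchor neighbors $j$ in color $h$, set
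$$\hat\rho_{ij}=\frac{\hat g_{ij}}{\hat R_i\hat R_j},\qquad w_{ij}=\frac{\hat\rho_{ij}}{1-\hat\rho_{ij}^2+\lambda_i},\qquad \Sigma_i=\sum_jw_{ij}\hat\rho_{ij},$$
and let $(W_h)_{ij}=\hat R_iw_{ij}/(\hat R_j\Sigma_i)$. The row is zero if $\Sigma_i=0$.

By (10), w.o.p. $\hat\rho_{ij}=\rho_{ij}+o(\lambda_i)$. The denominator of $w_{ij}$ is then $(1+o(1))(s_{ij}^2+\lambda_i)$.

Let $F(\lambda)=\mathbb E[\rho^2/(s^2+\lambda)]$ for $0<\lambda\le1$. Direct integration gives $F(\lambda)\asymp\lambda^{-1/2}$ for $d=2$, and $F(\lambda)=\frac12\log(1/\lambda)+O(1)$ for $d=3$. In both cases
$$\mathbb E(s^2+\lambda)^{-1}\asymp F(\lambda)\gtrsim\lambda^{\nu-1}.$$

Let $k''\asymp k$ be the mean number of anchor neighbors in color $h$. Since $k\lambda_iF(\lambda_i)\gtrsim k^{\epsilon/2}$, Chernoff's inequality applies to the sums of $\rho_{ij}^2/(s_{ij}^2+\lambda_i)$ and of $1/(s_{ij}^2+\lambda_i)$. Thus, w.o.p.,
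$$\Sigma_i=(1+o(1))k''F(\lambda_i),\quad\sum_j|w_{ij}|\lesssim\Sigma_i,\quad\sum_jw_{ij}^2s_{ij}^2\le(1+o(1))\Sigma_i.\tag{11}$$
The absolute row sum is then $O(\log k)$, and
$$|(W_h)_{ij}|\le\frac{C\log k}{kF(\lambda_i)(s_{ij}^2+\lambda_i)}\le k^{-\epsilon/3}.$$
For a fixed column, summing the middle expression over neighbors gives a Poisson sum with mean $O(\log k)$ and terms at most $k^{-\epsilon/3}$. The absolute column sum is therefore at most $\log^2k$ w.o.p.

Now set to zero every row or column that has absolute sum above $\log^2k$ or an entry of magnitude above $k^{-\epsilon/3}$. This local operation enforces (a) and leaves any given row unchanged w.o.p.

For (b), substitute (3). The coefficient of $x_i$ in $(W_hY)_i$ is
$$\frac{\hat R_i}{\Sigma_i}\sum_jw_{ij}\bigl(\hat\rho_{ij}+O(\lambda_i)\bigr)=R_i+O(\theta).$$
The vectors $v_j$ are conditionally independent and centered given the radii, cosines, noise and colors. By (11), the conditional second moment of $\xi_i$ is at most
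$$(1+o(1))\,\hat R_i^2/\bigl(k''F(\theta/\hat R_i)\bigr).$$
For $d=2$ its mean is $O(\sqrt\theta/k)$.

For $d=3$, vertices with $\hat R_i<1/\log k$ contribute $O(1/(k\log^2k))=o(\Psi^2)$. For the others, $\eta\le2k^{-2/3}$ gives $\log(1/\lambda_i)\ge(1-2\epsilon)\log(1/\eta)$. Finally, $k''\ge(1-3\epsilon)k$ and $\mathbb E\hat R_i^2\to1$. ∎

**The estimator.** Let $k_0$ be the mean degree in color $0$. Set $S_{ij}=d\hat g_{ij}/k_0$ on edges of that color, and $S_{ij}=0$ elsewhere. Define
$$H=W_t\cdots W_1,\qquad W=HS,\qquad\hat G=\mathcal T_d\left[\tfrac ndJWW^TJ\right].\tag{12}$$
Products and transposes of local matrices are local, so $A=WW^T/2$ is local. Lemma III.4(a) gives $\|W_h\|\le\log^2k$.

**Reduction to $WY$.** Condition on the points, all noise variables and the edges of the radius colors. Each remaining pair receives color $0$ independently with probability $(1+O(p))k_0/n$. Also $|S_{ij}|\lesssim\log^2k/k$.

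By Lemma III.1, $S$ is within $k^{-1/2+o(1)}$ of its conditional mean w.h.p. By (10), the expected squared Frobenius distance from that mean to $(d/n)YY^T$ is $O(\theta^2)+n^{-1+o(1)}=o(1/k)$. The term $n^{-1+o(1)}$ covers the diagonal, the pairs already used and the factor $1+O(p)$. Hence
$$\|S-\tfrac dnYY^T\|\le k^{-1/2+o(1)}\quad\text{w.h.p.}$$

Let $P$ project onto the range of $Y$, and put $\tilde Y=WY$. Then $\|W(I-P)\|\le k^{-1/2+o(1)}$, so
$$\|WW^T-\tilde Y(Y^TY)^{-1}\tilde Y^T\|=\|W(I-P)\|^2\le k^{-1+o(1)}.\tag{13}$$
We show next that $\|\tilde Y-Y\|=o(\sqrt n)$ w.h.p. Given this, (13) implies $\|A\|=\frac12+o(1)$. It also shows that $JAJ$ has $d$ eigenvalues tending to $\frac12$, while the others tend to zero. Thus (12) is a resolved one-step estimator. Weyl's inequality gives
$$\|\hat G-G^\star\|\le\|\tilde Y\tilde Y^T-YY^T\|+nk^{-1+o(1)}.\tag{14}$$

**Bound on $\tilde Y-Y$.** Expand
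$$\tilde Y-Y=\sum_{h=1}^tW_t\cdots W_{h+1}(W_hY-Y)+H(SY-Y).\tag{15}$$
By (10), w.o.p. $(SY-Y)_j=\zeta_j+O(\theta)$, where
$$\zeta_j=\frac d{k_0}\sum_{l\sim j\text{ in color }0}\langle y_j,y_l\rangle y_l-y_j.$$

On the tree rooted at $i$, the entry $H_{ij}$ comes from a unique descending path with colors $t,\dots,1$. Lemma III.4(a) gives $\sum_jH_{ij}^2\le k^{-t\epsilon/4}$.

Condition on the component of the root after deleting color $0$. This determines row $i$ of $H$. The $\zeta_j$ in its support are then independent and centered, with second moments $O(R_j^2/k)$. Therefore
$$\tfrac1n\mathbb E\|H(SY-Y)\|_F^2\le k^{o(1)}\bigl(\theta^2+k^{-1-t\epsilon/4}\bigr).\tag{16}$$

For $d=2$, the assumption $\sigma\le k^{-2/3}$ gives $\eta\lesssim\Psi$. Also $\Psi\ge1/k$ and $t\epsilon/4\ge1$. Lemma III.4, (15), (16) and Markov's inequality yield
$$\|\tilde Y-Y\|_F\le k^{\epsilon+o(1)}\Psi\sqrt n\quad\text{w.h.p.}$$
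Now (14) gives $\mathrm{SE}\le k^{2\epsilon}\Psi$.

For $d=3$, let $\Xi$ have rows $\xi_i^T$. Since $\theta\le k^{-2/3+\epsilon+o(1)}$, the same estimates give $\|\tilde Y-Y-\Xi\|_F=o(\Psi\sqrt n)$ w.h.p.

By rotation invariance, $\mathbb E\xi_i\xi_i^T$ and $\mathbb Ey_i\xi_i^T$ are multiples of $I$. The latter is zero because $\xi_i\perp y_i$. Lemma III.2 gives
$$\|\Xi\|^2\le(1+O(\epsilon))\Psi^2n/3,\qquad\|P\Xi\|=O(n^{0.1}).$$
The ranges of $Y$ and $(I-P)\Xi$ are orthogonal, so
$$\|\Xi Y^T+Y\Xi^T\|\le\|\Xi\|\|Y\|+O(n^{0.6})\le(1+O(\epsilon))\Psi n/3.$$
All other terms in (14) are $o(n\Psi)$, and $\|G^\star\|=(1+o(1))n/3$. This completes the proof. ∎

## IV. Conclusion

For rotation-invariant point sets under (1), resolved one-step estimators have an error floor even without noise. For bounded radii and $k\gtrsim\log^2n$, OS-MDS already has the optimal order when $d\ge4$. With a known model and no noise, the best error exponent in the plane is $1$ rather than $1/2$, and the best asymptotic error in three dimensions is $\sqrt{2/(k\log k)}$.

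We have not proved attainment for $\sigma>k^{-2/3}$, nor removed the factor $k^\epsilon$ in the plane. It also remains open whether the improved rates can hold uniformly over fixed incoherent configurations.
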